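\documentclass[11pt]{article}

\usepackage[ruled]{algorithm2e}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Selfish Multidimensional Knapsack: The Price of Fake Items}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a knapsack with $d$ resource constraints whose items belong to selfish agents. An agent wants to maximize the value of her own chosen items. She may hide items and report fake ones, and money cannot be used. For $d=1$, Feigenbaum and Johnson showed that fake items alone cost a factor of exactly $2$. We bound the best approximation ratio of a randomized mechanism that is strategyproof in expectation, for every $d$ and every limit on item sizes, in the worst case over the number of agents. For arbitrary items, the ratio is between $d$ and $d+O(\sqrt d)$. If no item uses more than a $1/B$ fraction of any resource, it is $\Theta(d^{1/B})$ for each fixed integer $B$, and $\Theta(d^{1/B}B/\ln B)$ for $\sqrt{\ln d}\le B\le\ln d$. The cost does not vanish for tiny items: as $d\to\infty$ and $B/\ln d\to\infty$, the ratio is $(1+o(1))\ln d/\ln\ln d$. For every $B$, our upper and lower bounds are within a factor of $O(\sqrt{\ln d})$. Our mechanisms withstand hiding and faking together, while our lower bounds use faking alone. Up to a factor of $2$, the lower bounds also hold, under suitable correlated priors, for every Bayes-Nash equilibrium of every mechanism.
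\end{abstract}

\section{Introduction}

In the multidimensional knapsack problem, each item has a value and consumes some amount of each of $d$ resources. The goal is to choose a most valuable set of items that respects all $d$ capacities. Every $0/1$ packing program has this form. Feigenbaum and Johnson \cite{FJ} studied the case $d=1$ when the items are privately held by agents, and motivated it by hospital departments competing for an MRI machine. A department may withhold requests (\emph{understating}) or pad its list with requests it does not need (\emph{overstating}), if this helps its real patients.

A hospital rarely has just one bottleneck. A procedure needs a room, equipment and staff, each at particular hours, so $d$ may be very large. On the other hand, a single request is often small compared to the capacities. With one resource, smallness essentially removes the problem of fake items: the greedy algorithm is immune to them \cite{FJ}, and it is nearly optimal for small items. With several resources this is no longer so.

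\begin{example}\label{ex:grid}
Nine resources are arranged in a $3\times3$ grid. For each row there is a bundle of identical tiny items, of total value $1$, which fills exactly the resources of that row. There is a similar bundle for each column. Agent $1$ can own rows, and agent $2$ can own columns.
\begin{enumerate}
\item \underline{Instances of type 1}: agent $1$ owns one row and agent $2$ owns one column. The two bundles cross, so the total value chosen is at most $1$. Hence, on average over the nine instances, some agent gets at most $\frac12$. Say it is agent $1$.
\item \underline{Instances of type 2}: agent $1$ owns all three rows and agent $2$ owns one column. The optimal value is $3$.
\end{enumerate}
Agent $1$ can turn type 1 into type 2 by faking two rows. If this is never to help her, then in type 2 she can get at most half of each row on average. The average total value there is thus at most $\frac32+1$, and the approximation ratio is at least $\frac65$, however small the items are.
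\end{example}

We ask how large this loss becomes in general. The question belongs to approximate mechanism design without money \cite{PT}. Dughmi and Ghosh \cite{DG} studied assignment problems with public values in which each agent receives at most one item. For agents who receive many items, most work concerns understating. Chen, Gravin and Lu \cite{CGL} gave a constant ratio for one knapsack, and Cembrano, Klimm and Knaack \cite{CKK} obtained a randomized ratio of $2$ and a deterministic ratio of $3$. Cembrano, Klimm, Knaack and Merino \cite{CKKM} recently treated matchings, $2$-exchange systems and generalized assignment. Fotakis, Krysta and Ventre \cite{FKV} considered combinatorial auctions without money, using verification to prevent overbidding on the awarded set. The closest work to ours is \cite{FJ}. It shows that for $d=1$ the HALF-GREEDY mechanism is strategyproof against overstating, that its ratio of $2$ is optimal, and that no deterministic mechanism has a constant ratio. We know of no earlier bounds for overstating with $d$ general resource constraints.

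\vskip .1cm\noindent{\bf Contributions.} Suppose that $d\ge2$ and that no item uses more than a $1/B$ fraction of any resource, where $B$ is a positive integer. Let $b=\min\{B,\lceil\ln d\rceil\}$. Let $\rho(d,B)$ be the best ratio of a randomized mechanism that is strategyproof in expectation, in the worst case over the number of agents and the items they might own. We prove that for absolute constants $c,C>0$,
\begin{equation}\label{eq:main}
c\cdot\max\Big\{d^{1/b},\; d^{1/(b+5)}\frac{b}{\ln(b+1)}\Big\}\;\le\;\rho(d,B)\;\le\;C\cdot d^{1/b}\frac{b}{\ln(b+1)}.
\end{equation}
The upper bound holds when agents can both hide and fake, and the lower bound holds when they can only fake. The two agree up to a constant factor when $B$ is bounded and when $B\ge\sqrt{\ln d}$. In between we leave a gap, of a factor at most $O(B/\ln(B+1))$. At the two ends of the range we also find the leading constant; see Table \ref{tbl}.

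\begin{table}[t]
\begin{center}
\caption{\small Approximation Ratios of Randomized Strategyproof Mechanisms, for Large $d$}\label{tbl}
\begin{tabular}{c|c|c}
\small Item sizes at most $1/B$ & \small LB (faking only) & \small UB (hiding and faking)\\\hline
$B=1$ & $d$ & $d+O(\sqrt d)$\\
$B$ fixed & $\Omega(d^{1/B})$ & $O(d^{1/B})$\\
$\sqrt{\ln d}\le B\le\ln d$ & $\Omega(d^{1/B}B/\ln B)$ & $O(d^{1/B}B/\ln B)$\\
$B\ge\ln d$ & $(1-o(1))\ln d/\ln\ln d$ & $O(\ln d/\ln\ln d)$\\
$B/\ln d\to\infty$ & $(1-o(1))\ln d/\ln\ln d$ & $(1+o(1))\ln d/\ln\ln d$
\end{tabular}
\end{center}
\end{table}

The analysis of HALF-GREEDY rests on the fact that removing items never hurts the remaining ones. We show that every mechanism with this property has ratio $\Omega(\sqrt d)$ even for tiny items, which is exponentially worse than the optimum. Our mechanism, RAISE-THE-BAR, works differently. It visits the agents in random order, and lets each one choose among those of her items that pass a test determined by her predecessors.

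Several of its ingredients are borrowed. Prices that grow with congestion appear in truthful auctions with money \cite{BGN,KV}. Learning normalized prices from a randomly ordered input is the approach of Agrawal and Devanur \cite{AD} and of Gupta and Molinaro \cite{GM} to online linear programs, and the shifted norm we use is due to Molinaro \cite{Mol}. Implementing a scaled fractional solution exactly by a lottery follows \cite{CV,LS,DG}. The difficulty specific to our setting is that small items do not make small agents. One agent may fill every resource, or hold nearly all of the value, and no sample of the others will reveal this. We handle it by tying the level of the test to both the optimum seen so far and the value granted so far (Lemma \ref{lem:charge}).

Section \ref{sec:model} defines the model. Section \ref{sec:bar} presents RAISE-THE-BAR, and Section \ref{sec:big} treats items of arbitrary size. Section \ref{sec:lb} contains the lower bounds. Section \ref{sec:bne} carries the results over to Bayes-Nash equilibria, and Section \ref{sec:future} lists open problems.

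\section{Model}\label{sec:model}

We follow \cite{FJ}, replacing sizes by vectors. There are $d$ resources, each of capacity $1$, and a set of agents $N=\{1,\ldots,n\}$. Agent $i$ has a ground set $G_i$ of items she might own, and the ground sets are disjoint. Each item $a$ has a value $v(a)>0$ and a size $s(a)\in[0,1/B]^d$, where $B$ is a known positive integer. Thus $B=1$ allows every item that fits on its own. The ground sets are \emph{unrestricted} if each contains infinitely many items of every such value and size. Our mechanisms work for all ground sets.

For a finite set of items $A$, let $v(A)$ and $s(A)$ be its total value and total size. We call $A$ \emph{feasible} if $s(A)\le\one$ coordinatewise, where $\one$ is the all-ones vector. Let $OPT(A)$ be a most valuable feasible subset of $A$. For $x\in[0,1]^A$, write $v(x)=\sum_a x(a)v(a)$ and $s(x)=\sum_a x(a)s(a)$. We call $x$ a \emph{portion} of $A$ if $s(x)\le\one$.

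Agent $i$ privately owns a finite set $X_i\subseteq G_i$ and reports a finite set $R_i\subseteq G_i$. In the \emph{overstating model} she must report a superset of $X_i$. In the \emph{full model} she may report any set. A (randomized) \emph{mechanism} $f$ maps a report profile ${\bf R}$ to a random subset of $\cup_iR_i$ that is surely feasible. Agent $i$'s utility from an outcome $S$ is $u(X_i,S)=v(X_i\cap S)$. A chosen fake item therefore takes up space, and neither benefits nor penalizes the agent.

\begin{definition}
A mechanism $f$ is \emph{strategyproof} in a given model if $\E[u(X_i,f({\bf X}))]\ge\E[u(X_i,f({\bf X}_{-i},R_i))]$ for every profile ${\bf X}$, agent $i$ and report $R_i$ allowed in that model. It is \emph{$\alpha$-approximate} if $\alpha\,\E[v(f({\bf X}))]\ge v(OPT(\cup_iX_i))$ for every ${\bf X}$.
\end{definition}

Strategyproofness in the full model implies strategyproofness in the overstating model. Mixing strategyproof mechanisms with fixed probabilities preserves strategyproofness. We place no restriction on running time.

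\section{The RAISE-THE-BAR Mechanism}\label{sec:bar}

The mechanism has two stages. The first assigns a portion to each agent. Together these portions are worth nearly as much as the optimum, but they may overload the resources, by a factor of at most $T$ in a suitable norm. The second stage scales all portions by one fixed number $q$, and implements the result exactly by a lottery over feasible sets. We begin with a tool for each stage.

\begin{definition}\label{def:pot}
Let $\|\cdot\|$ be a norm on $\mathbb R^d$ that is monotone on $\mathbb R_+^d$ and has $\|\one\|=1$. A differentiable function $\Phi:\mathbb R_+^d\to\mathbb R$ is a \emph{$(D,H)$-potential} for this norm if $\Phi(0)=D$ and, for all $\ell,y\in\mathbb R_+^d$:
\begin{enumerate}
\item[(P1)] $\|\ell\|\le\Phi(\ell)$.
\item[(P2)] $\nabla\Phi(\ell)\ge0$ and $\ip{\nabla\Phi(\ell)}{y}\le\|y\|$.
\item[(P3)] If $y\le\one$, then $\Phi(\ell+y)-\Phi(\ell)\le H\ip{\nabla\Phi(\ell)}{y}$.
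\end{enumerate}
\end{definition}

We use the maximum norm $\|\cdot\|_\infty$ and the normalized norms $\|\ell\|_b=(\frac1d\sum_z|\ell_z|^b)^{1/b}$.

\begin{lemma}\label{lem:pot}
(a) For $b\ge1$ and $D>0$, the function $\Phi(\ell)=\|\ell+D\one\|_b$ is a $(D,e^{b/D})$-potential for $\|\cdot\|_b$.

(b) For $\eta>0$, the function $\Phi(\ell)=\frac1\eta\ln\sum_ze^{\eta\ell_z}$ is a $(\frac{\ln d}{\eta},e^\eta)$-potential for $\|\cdot\|_\infty$.
\end{lemma}

\begin{proof}
The value at $0$ and (P1) are immediate in both cases. The partial derivatives are, respectively,
\[
\frac1d\Big(\frac{\ell_z+D}{\Phi(\ell)}\Big)^{b-1}\qquad\text{and}\qquad\frac{e^{\eta\ell_z}}{\sum_{z'}e^{\eta\ell_{z'}}},
\]
which are nonnegative. The inequality in (P2) follows from the triangle inequality in case (a), and from the gradient being a probability vector in case (b). Now move from $\ell$ to $\ell+y$, where $0\le y\le\one$. The denominators do not decrease. So each partial derivative grows by a factor of at most $(1+\frac1D)^{b-1}\le e^{b/D}$ in case (a), and at most $e^\eta$ in case (b). Integrating along the segment gives (P3).
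\end{proof}

\begin{definition}
A number $q>0$ is \emph{safe} for a norm $\|\cdot\|$ and a bound $T\ge1$ if the following holds. For every finite set of items $Y$ and every $x\in[0,1]^Y$ with $\|s(x)\|\le T$, there is a lottery over feasible subsets of $Y$ that includes each $a\in Y$ with probability exactly $q\,x(a)$.
\end{definition}

The next lemma combines standard randomized rounding \cite{RT} with the duality argument of \cite{CV,LS}.

\begin{lemma}\label{lem:round}
(a) If $1\le b\le B$, then $q=1/(32e\,Td^{1/b})$ is safe for $\|\cdot\|_b$ and $T$.

(b) If $0<\gamma<\frac13$ and $B\ge2\gamma^{-2}\ln(d/\gamma)$, then $q=(1-3\gamma)/T$ is safe for $\|\cdot\|_\infty$ and $T$.
\end{lemma}

\begin{proof}
We must show that $qx$ is in the convex hull of the indicator vectors of the feasible subsets of $Y$. If it is not, some weight vector $w$ has $q\ip wx>w(S)$ for all feasible $S$. Since subsets of feasible sets are feasible, this remains true when the negative weights are replaced by $0$. So it suffices to find, for each $w\ge0$, a feasible $S$ with $w(S)\ge q\ip wx$. Write $\ell=s(x)$.

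(a) Let $S$ contain each item $a$ independently with probability $8q\,x(a)$. For a resource $z$, the quantity $b\,s_z(S)$ is a sum of independent $[0,1]$ variables with total mean $8qb\ell_z$. By the Chernoff bound, it exceeds $b$ with probability at most $(8eq\ell_z)^b$. Hence $S$ is infeasible with probability at most
\[
\sum_z(8eq\ell_z)^b\le d\,(8eqT)^b=4^{-b}\le\tfrac14 .
\]
Let $\mu=\E[w(S)]=8q\ip wx$; we may assume $\mu>0$. If some item has weight at least $\mu/8$, that item alone is the required set. Otherwise the variance of $w(S)$ is at most $\mu^2/8$, and Chebyshev's inequality gives $w(S)\ge\mu/2$ with probability at least $\frac12$. Some realization of $S$ is then feasible and has weight at least $\mu/2$.

(b) Let $S$ contain each item $a$ independently with probability $(1-2\gamma)x(a)/T$. Fix an item $a$ and a resource $z$. The quantity $B\,s_z(S\setminus\{a\})$ is a sum of independent $[0,1]$ variables with total mean at most $(1-2\gamma)B$. By Bernstein's inequality, it exceeds $(1-\gamma)B$ with probability at most $e^{-\gamma^2B/2}\le\gamma/d$. Also $s_z(a)\le1/B\le\gamma$. So, given $a\in S$, the set $S$ is feasible with probability at least $1-\gamma$. Therefore the expectation of $w(S)$, counted as $0$ when $S$ is infeasible, is at least $(1-\gamma)(1-2\gamma)\ip wx/T\ge q\ip wx$.
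\end{proof}

The mechanism also needs a measure of the value it has seen. Fix a norm as in Definition \ref{def:pot}. For a set of agents $A$, define
\[
W(A)=\max\Big\{\sum_{i\in A}v(x_i):\ x_i\text{ is a portion of }R_i\text{ for each }i\in A,\ \ \Big\|\sum_{i\in A}s(x_i)\Big\|\le1\Big\}.
\]
The function $W$ is monotone, and $W(N)\ge v(OPT(\cup_iR_i))$.

RAISE-THE-BAR is shown as Algorithm \ref{alg}. Its parameters do not depend on the reports. They are a norm with a $(D,H)$-potential $\Phi$, a number $\epsilon\le\frac1{20}$ whose inverse is a positive integer, a bound $T\ge1$ satisfying
\begin{equation}\label{eq:T}
T\ \ge\ D+1+6H\epsilon^{-3}\big(1+\ln(1+T)\big),
\end{equation}
and a number $q$ that is safe for the norm and $T$. By adding dummy agents with no items, we may assume that $m=\epsilon n$ is an integer. We write $x_t$ for the portion given to the $t$-th agent in the order $\pi$, and set
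\[
\ell_t=\sum_{j\le t}s(x_j),\qquad V_t=\sum_{j\le t}v(x_j),\qquad W_t=W(\{\pi(1),\ldots,\pi(t)\}).
\]
Ties are broken by a fixed rule.

\begin{algorithm}[t]
\SetAlgoNoLine
\KwIn{reports $R_1,\ldots,R_n$; parameters $\|\cdot\|,\Phi,\epsilon,T,q$}
draw a uniformly random order $\pi$ of the agents, and set $x_1,\ldots,x_n\leftarrow0$

\For{$t=m+1,\ldots,n-m$}{
$p_t\leftarrow\nabla\Phi(\ell_{t-1})$, \quad $\theta_t\leftarrow\epsilon\,(W_{t-1}+V_{t-1})$

say that an item $a$ \emph{passes} if $v(a)\ge\theta_t\ip{p_t}{s(a)}$

\If{$\|\ell_{t-1}\|\le T-1$}{
$x_t\leftarrow$ a most valuable portion of $R_{\pi(t)}$ that uses only passing items}
}
\Return{a random feasible set that contains each $a\in R_{\pi(t)}$ with probability exactly $q\,x_t(a)$, for all $t$}
\caption{RAISE-THE-BAR}\label{alg}
\end{algorithm}

The size of a portion has norm at most $1$, so the conditional statement ensures that $\|\ell_t\|\le T$ for all $t$. Since $q$ is safe, the last line can always be carried out.

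\begin{lemma}\label{lem:sp}
RAISE-THE-BAR is strategyproof in the full model.
\end{lemma}

\begin{proof}
Fix $\pi$, an agent $i=\pi(t)$ and the reports of the others. Whether $i$ gets to choose a portion, and which items of $G_i$ pass, depend only on her predecessors. If a report gives her the portion $x_t$, her expected utility is exactly $q\,v(x')$, where $x'$ is the restriction of $x_t$ to $X_i$. This holds whatever effect the report has on later agents. Now $x'$ is a portion of $X_i$ that uses only passing items, and reporting $X_i$ gives her a most valuable such portion.
\end{proof}

We turn to the approximation ratio. Say that the mechanism \emph{jams} if $\|\ell_{t-1}\|>T-1$ in some iteration. The next lemma is the main step. Informally, a portion that raises the potential substantially must raise $W_t+V_t$ by a noticeable factor. But $V_t/W_t$ is bounded, and in a random order $W_t$ seldom jumps.

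\begin{lemma}\label{lem:charge}
RAISE-THE-BAR jams with probability at most $\epsilon$.
\end{lemma}

\begin{proof}
All sums over $t$ run from $m+1$ to $n-m$. Let $c_t=\ip{p_t}{s(x_t)}$. By (P2) we have $0\le c_t\le1$. Since $x_t$ uses only passing items, $v(x_t)\ge\theta_tc_t$.

Dividing $x_1,\ldots,x_t$ by $T$ gives a solution to the program that defines $W_t$, so $V_t\le TW_t$. Let $\lambda=\ln(1+T)$, and define
\[
r_t=\ln\frac{W_t+V_t}{W_t}\in[0,\lambda],\qquad\delta_t=1-\frac{W_{t-1}}{W_t}\in[0,1],
\]
with $r_t=\delta_t=0$ when $W_t=0$. We claim that
\begin{equation}\label{eq:step}
\tfrac{\epsilon}{2}\,c_t\ \le\ r_t-r_{t-1}+2(1+\lambda)\delta_t .
\end{equation}
There are three cases.
\begin{enumerate}
\item If $W_t=0$, the first $t$ agents reported no items, and every term is $0$.
\item If $\delta_t\ge\frac12$, the right side is at least $-\lambda+(1+\lambda)=1$.
\item Otherwise $W_{t-1}>0$ and $\delta_t<\frac12$. We have
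\[
W_t+V_t\ge W_{t-1}+V_{t-1}+\theta_tc_t=(W_{t-1}+V_{t-1})(1+\epsilon c_t).
\]
Hence $r_t-r_{t-1}\ge\ln(1+\epsilon c_t)+\ln(1-\delta_t)\ge\frac\epsilon2c_t-2\delta_t$.
\end{enumerate}

Next, condition on the set $A$ of the first $t$ agents. Deleting one agent's portion from an optimal solution for $W(A)$ leaves a solution for the other agents. Therefore $\sum_{i\in A}(W(A)-W(A\setminus\{i\}))\le W(A)$. As $\pi(t)$ is uniform in $A$, it follows that $\E[\delta_t]\le1/t$, and so $\sum_t\E[\delta_t]\le\ln(n/m)=\ln(1/\epsilon)$. Summing (\ref{eq:step}) gives
\[
\E\Big[\sum_tc_t\Big]\le\frac2\epsilon\Big(\lambda+2(1+\lambda)\ln\frac1\epsilon\Big)\le6\epsilon^{-2}(1+\lambda).
\]
If the mechanism jams, then (P1) and (P3) give $T-1<D+H\sum_tc_t$. By (\ref{eq:T}), this means that $\sum_tc_t>6\epsilon^{-3}(1+\lambda)$. Markov's inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem:value}
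$\E[V_n]\ge\big(1-3\epsilon-2\epsilon\ln\frac1\epsilon\big)W(N)$.
\end{lemma}

\begin{proof}
Write $W=W(N)$, and let $(x_i^*)_{i\in N}$ attain it. With sums again running from $m+1$ to $n-m$, let
\[
U=\sum_tv(x^*_{\pi(t)}),\qquad P=\sum_t\ip{p_t}{s(x^*_{\pi(t)})}.
\]
Then $U\le W$ and $\E[U]=(1-2\epsilon)W$. Given $\pi(1),\ldots,\pi(t-1)$, the vector $p_t$ is determined, and $\pi(t)$ is uniform among $n-t+1$ agents. By (P2), $p_t\ge0$ and $\ip{p_t}{\sum_{i\in N}s(x_i^*)}\le1$. So the $t$-th term of $P$ has expectation at most $1/(n-t+1)$, and $\E[P]\le\ln(1/\epsilon)$.

Let $J$ be the indicator of a jam. We claim that, surely,
\begin{equation}\label{eq:value}
V_n\ \ge\ U-2\epsilon WP-WJ.
\end{equation}
This is clear if $J=1$ or $V_n\ge W$, because $U\le W$. Otherwise, a portion is chosen in every iteration, and $\theta_t\le2\epsilon W$ throughout. The restriction of $x^*_{\pi(t)}$ to passing items is a candidate for $x_t$, and each item that fails has $v(a)<\theta_t\ip{p_t}{s(a)}$. Thus
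\[
v(x_t)\ge v(x^*_{\pi(t)})-2\epsilon W\ip{p_t}{s(x^*_{\pi(t)})},
\]
and summing over $t$ proves (\ref{eq:value}). Now take expectations and apply Lemma \ref{lem:charge}.
\end{proof}

The expected value of the output is $q\,\E[V_n]$. It remains to choose the parameters.

\begin{theorem}\label{thm:ub}
For all $n,d,B$ and every integer $1\le b\le B$, RAISE-THE-BAR with suitable parameters is strategyproof in the full model and $O\big(d^{1/b}\,b/\ln(b+1)\big)$-approximate. The implied constant is absolute.
\end{theorem}

\begin{proof}
Let $\beta=b/\ln(b+1)\ge1$. Take $\epsilon=\frac1{20}$ and the potential of Lemma \ref{lem:pot}(a) with $D=2\beta$, so that $H=\sqrt{b+1}$. Let $T=C\beta$, where $C\ge2$. Since $\sqrt{b+1}\,(1+\ln\beta)=O(\beta)$, the right side of (\ref{eq:T}) is $O(\beta\ln C)$. So (\ref{eq:T}) holds for a large enough absolute constant $C$. Take $q$ from Lemma \ref{lem:round}(a). Lemma \ref{lem:value} gives $\E[V_n]\ge W(N)/2$, so the ratio is at most $2/q=64eC\,d^{1/b}\beta$. Strategyproofness is Lemma \ref{lem:sp}.
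\end{proof}

This proves the upper bound in (\ref{eq:main}). For small items, the second potential gives the right leading constant.

\begin{theorem}\label{thm:small}
For every $\delta>0$ there is a $C_\delta$ such that the following holds. If $d\ge C_\delta$ and $B\ge C_\delta\ln d$, then for every $n$, RAISE-THE-BAR with suitable parameters is strategyproof in the full model and $(1+\delta)\frac{\ln d}{\ln\ln d}$-approximate.
\end{theorem}

\begin{proof}
Fix small constants $\gamma$ and $\epsilon$. Take the potential of Lemma \ref{lem:pot}(b) with $\eta=(1-\gamma)\ln\ln d$. Then $D=\frac{\ln d}{(1-\gamma)\ln\ln d}$ and $H=(\ln d)^{1-\gamma}$. Let $T=(1+\gamma)D$. As $H\ln T=o(D)$, condition (\ref{eq:T}) holds for large $d$. If $d\ge1/\gamma$ and $B\ge4\gamma^{-2}\ln d$, we can take $q$ from Lemma \ref{lem:round}(b). By Lemma \ref{lem:value}, the ratio is at most
\[
\frac{1+\gamma}{(1-\gamma)(1-3\gamma)(1-3\epsilon-2\epsilon\ln\frac1\epsilon)}\cdot\frac{\ln d}{\ln\ln d}.
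\]
The first factor is at most $1+\delta$ when $\gamma$ and $\epsilon$ are small enough.
\end{proof}

\section{The BIG-OR-SMALL Mechanism}\label{sec:big}

For $B=1$, Theorem \ref{thm:ub} gives a ratio of $O(d)$. We sharpen it by mixing in the MAXIMUM-VALUE rule, as HALF-GREEDY does \cite{FJ}. Call an item \emph{big} if it uses more than half of some resource, and \emph{small} otherwise. Let $\alpha=O(\sqrt d)$ be the guarantee of Theorem \ref{thm:ub} for $b=B=2$.

\begin{definition}
With probability $\frac{d}{d+\alpha}$, BIG-OR-SMALL returns the most valuable reported big item (if there is one), breaking ties by a fixed order of the agents. With the remaining probability, it runs the mechanism of Theorem \ref{thm:ub} with $b=B=2$ on the reported small items.
\end{definition}

\begin{theorem}\label{thm:big}
For all $n$ and $d$, and items of arbitrary size, BIG-OR-SMALL is strategyproof in the full model and $(d+O(\sqrt d))$-approximate.
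\end{theorem}

\begin{proof}
Suppose that some report gives an agent a real item $a$ in the first branch. Then $a$ beats all big items of the other agents. So under her true report she also wins, with an item at least as valuable. The second branch is strategyproof by Lemma \ref{lem:sp}.

A feasible set contains at most $d$ big items, since no two of its items use more than half of the same resource. The first branch therefore obtains at least a $1/d$ fraction of the value of the big items in an optimal solution. The second obtains, in expectation, at least a $1/\alpha$ fraction of the value of its small items. Hence the ratio is at most $d+\alpha$.
\end{proof}

\section{Lower Bounds}\label{sec:lb}

In this section the ground sets are unrestricted, and all the items we use have value $1$. A lower bound for $n$ agents and $d$ resources extends to more agents and more resources, which can be left idle. Our constructions share the structure of Example \ref{ex:grid}.

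\begin{definition}
Let $K\ge2$. An \emph{$(n,K,\Gamma)$-system} consists of a feasible set $F_i\subseteq G_i$ for each of $n$ agents, partitioned into $K$ \emph{bundles}. All bundles have the same number $M$ of items. A subset of $\cup_iF_i$ is \emph{thin} if it meets at most one bundle of each agent. We require that every feasible thin set has at most $\Gamma M$ items.
\end{definition}

\begin{lemma}\label{lem:system}
If an $(n,K,\Gamma)$-system exists, then every strategyproof mechanism for $n$ agents in the overstating model has approximation ratio at least $\frac{nK}{\Gamma(n+K)}$.
\end{lemma}

\begin{proof}
Let $f$ be such a mechanism. Let each $X_i$ be a uniformly random bundle of $F_i$, chosen independently. The set $\cup_iX_i$ is thin, so some agent $i$ has $\E[u(X_i,f({\bf X}))]\le\Gamma M/n$. Let $g=\E[u(F_i,f({\bf X}_{-i},F_i))]$. The outcome $f({\bf X}_{-i},F_i)$ is independent of $X_i$. So if agent $i$ owns $X_i$ and reports $F_i$, her expected utility is $g/K$. Strategyproofness gives $g\le K\Gamma M/n$.

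On the profile $({\bf X}_{-i},F_i)$, the other agents receive at most $\Gamma M$ in total. Thus for some realization of ${\bf X}_{-i}$, the expected value of the output is at most $\Gamma M(K/n+1)$. The optimal value there is at least $v(F_i)=KM$.
\end{proof}

The first construction shows that Theorem \ref{thm:small} is tight.

\begin{theorem}\label{thm:lbsmall}
For every $B$ and sufficiently many agents, every strategyproof mechanism in the overstating model has approximation ratio at least $(1-o(1))\frac{\ln d}{\ln\ln d}$. Here $o(1)$ tends to $0$ as $d\to\infty$, uniformly in $B$.
\end{theorem}

\begin{proof}
Suppose $d\ge K^n$, and index $K^n$ of the resources by vectors $z\in\{1,\ldots,K\}^n$. Bundle $k$ of agent $i$ consists of $M=B$ items. Each of them uses $1/B$ of every resource $z$ with $z_i=k$, and nothing else. Then $F_i$ fills each of these resources exactly, so it is feasible. If a thin set lies within bundles $k_1,\ldots,k_n$, all its items use the resource $(k_1,\ldots,k_n)$. If it is feasible, it therefore has at most $B$ items. This is an $(n,K,1)$-system.

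Take $K=n\lceil\ln n\rceil$, with $n$ as large as possible subject to $K^n\le d$. Then $n=(1+o(1))\ln d/\ln\ln d$, and Lemma \ref{lem:system} gives a ratio of at least $n/(1+1/\ln n)$.
\end{proof}

The second construction is for large items. It makes items of different agents conflict through geometrically decreasing perturbations, a device also used in lower bounds for online vector packing \cite{NR}.

\begin{theorem}\label{thm:lblarge}
For all $d\ge2$ and $B$, and sufficiently many agents, every strategyproof mechanism in the overstating model has approximation ratio at least $d^{1/B}/(4e)$. If $B=1$, then for every number of agents $n$, the ratio is at least $\frac{nd}{n+d}$.
\end{theorem}

\begin{proof}
Let $K\ge\max\{B,2\}$ satisfy $\binom KB\le d$, and index resources by the $B$-element subsets $Z$ of $\{1,\ldots,K\}$. Let $\sigma_i=(2BK)^{-i}$. Bundle $k$ of agent $i$ is a single item. It uses $\frac1B-K\sigma_i$ of resource $Z$ if $k\in Z$, and $\sigma_i$ otherwise. Both amounts lie in $[\sigma_i,1/B]$. The set $F_i$ is feasible, since its load on each resource is $1-BK\sigma_i+(K-B)\sigma_i\le1$.

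Consider $B+1$ items of distinct agents, and let $i$ be the smallest of these agents. Choose a resource $Z$ that contains the bundle numbers of the other $B$ items. The load on $Z$ is at least
\[
B\Big(\frac1B-K\sigma_{i+1}\Big)+\sigma_i=1+\frac{\sigma_i}{2}>1.
\]
So we have an $(n,K,B)$-system for every $n$.

For $B=1$, take $K=d$ in Lemma \ref{lem:system}. For general $B$, the claim is trivial if $d^{1/B}\le4e$. Otherwise take $n=K=\lfloor Bd^{1/B}/e\rfloor$. Then $\binom KB\le(eK/B)^B\le d$, and the ratio is at least $K/(2B)\ge d^{1/B}/(4e)$.
\end{proof}

Letting $n\to\infty$ gives $\rho(d,1)\ge d$, so the leading term in Theorem \ref{thm:big} is optimal. The theorem also shows how the number of agents matters. Giving a uniformly random agent her best reported feasible set is strategyproof in the full model and $n$-approximate. Hence for $B=1$ the best ratio with $n$ agents is $\Theta(\min\{n,d\})$, and for fixed $n$ it tends to exactly $n$ as $d\to\infty$.

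The third construction shows that the two effects multiply.

\begin{theorem}\label{thm:lbmid}
Let $d\ge2$ and $B\le\lceil\ln d\rceil$. For sufficiently many agents, every strategyproof mechanism in the overstating model has approximation ratio $\Omega\big(d^{1/(B+5)}B/\ln(B+1)\big)$. The implied constant is absolute.
\end{theorem}

\begin{proof}
Let $L=\lceil B/\ln(B+1)\rceil\ge2$ and let $h$ be a positive integer. Set $n=K=hL$ and $M=hB$. We show that an $(n,K,2)$-system exists whenever $d\ge(C_0h)^{B+5}$, for an absolute constant $C_0$.

Generate the resources independently, as follows. For each agent independently, pick a uniformly random bundle, and then a uniformly random set of $B$ items in it. The picked items use $1/B$ of the resource, and the other items do not use it. Each $F_i$ is then feasible. Note that a random $B$-subset of a bundle contains $r\le B$ given items of that bundle with probability
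\begin{equation}\label{eq:hit}
\binom Br\Big/\binom Mr\ \ge\ (eh)^{-r}.
\end{equation}
Fix a thin set $S$ of $2M+1$ items. We bound from below the probability that a given resource is used by at least $B+1$ items of $S$, which makes $S$ infeasible.
\begin{enumerate}
\item Suppose some agent has at least $B$ items in $S$. Since $|S|>M$, a second agent has an item in $S$. By (\ref{eq:hit}), the probability is at least $K^{-2}(eh)^{-(B+1)}$.
\item Suppose every agent has fewer than $B$ items in $S$. Sort the agents by decreasing number of items in $S$, and cut the list into $L$ consecutive classes of $h$ agents. Let $r_j$ be the smallest such number in class $j$. Agents in class $j+1$ have at most $r_j$ items each, so $2hB+1=|S|\le hB+h\sum_jr_j$. Hence $\sum_jr_j\ge B+1$, and we can choose integers $0\le r_j'\le r_j$ with sum $B+1$.

Consider a class $j$ with $r_j'\ge1$. With probability $1-(1-1/K)^h\ge1/(2L)$, the bundle picked for some agent of this class meets $S$. Given the picked bundles, the items picked for the first such agent include at least $r_j'$ items of $S$ with probability at least $(eh)^{-r'_j}$. The classes are independent, so the overall probability is at least $(2L)^{-L}(eh)^{-(B+1)}$.
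\end{enumerate}
In both cases the probability is at least $\kappa=K^{-2}(2L)^{-L}(eh)^{-(B+1)}$. So $S$ is feasible with probability at most $e^{-\kappa d}$. There are at most $(nKM)^{2M+1}$ choices of $S$. Thus, with positive probability none of them is feasible, provided that
\[
d>(2hB+1)\ln(h^3L^2B)\cdot h^2L^2\,(2L)^L\,(eh)^{B+1}.
\]
Since $L\ln(2L)=O(B)$, the right side is less than $(C_0h)^{B+5}$ for a suitable $C_0$. This gives the system.

If $d^{1/(B+5)}\ge C_0$, take $h=\lfloor d^{1/(B+5)}/C_0\rfloor$. Lemma \ref{lem:system} then gives a ratio of at least $hL/4$, as required. Otherwise we only need a bound of $\Omega(B/\ln(B+1))$. As $B\le\lceil\ln d\rceil$, this follows from Theorem \ref{thm:lbsmall} for large $d$, and it is trivial for bounded $d$.
\end{proof}

Theorems \ref{thm:lblarge} and \ref{thm:lbmid} give the lower bound in (\ref{eq:main}) when $B\le\lceil\ln d\rceil$. For larger $B$ we have $d^{1/b}\le e$, and the bound follows from Theorem \ref{thm:lbsmall}.

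Finally, we show why the method behind HALF-GREEDY cannot give Theorem \ref{thm:small}. Call a mechanism \emph{cross-monotone} if removing items from a profile never lowers the probability that a remaining item is chosen. HALF-GREEDY has this property \cite[Lemma 1]{FJ}. The following proof adapts an averaging argument of Immorlica, Mahdian and Mirrokni \cite{IMM} from cost sharing.

\begin{theorem}
For all $d\ge3$ and $B$, every cross-monotone mechanism has approximation ratio at least $\frac12\lfloor\sqrt{d/3}\rfloor$.
\end{theorem}

\begin{proof}
Let $k=\lfloor\sqrt{d/3}\rfloor$. Designate $k^2$ resources as left and $2k^2$ others as right. For each left $y$ and right $z$, fix a set $A_{yz}\subseteq G_1$ of $B$ items, each using $1/B$ of $y$ and of $z$. Choose uniformly at random a set $Q$ of $k-1$ right resources, together with distinct right resources $z_y\notin Q$, one for each left $y$. Agent $1$ owns the sets $A_{yz}$ with $z\in Q\cup\{z_y\}$, and the other agents own nothing. The optimal value is at least $k^2B$, since the sets $A_{yz_y}$ fit together.

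Fix $y$, and remove all items that do not use $y$. At most $B$ of the remaining items can be chosen. Given the remaining profile, $z_y$ is uniform among its $k$ right resources. So the expected number of chosen items from $A_{yz_y}$ is at most $B/k$. By cross-monotonicity, the same bound holds in the original profile. All the other items use a resource in $Q$, so at most $(k-1)B$ of them are chosen. The expected value of the output is therefore less than $2kB$.
\end{proof}

\section{Bayes-Nash Equilibria}\label{sec:bne}

Following \cite{FJ}, we also consider a profile drawn from a possibly correlated prior, which we assume has finite expected optimal value. A strategy maps an agent's true set to a random allowed report. A strategy profile is a Bayes-Nash equilibrium (BNE) if no agent can raise her expected utility by changing only her own strategy. The ratio of a BNE is the expected optimal value divided by the expected sum of utilities. We first show that giving up strategyproofness does not escape our lower bounds.

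\begin{theorem}
Suppose an $(n,K,\Gamma)$-system exists. Then there is a prior on $n$ agents, under which each agent surely owns an item, such that every BNE of every mechanism has ratio at least $\frac{nK}{2\Gamma(n+K)}$. This holds in both the overstating model and the full model.
\end{theorem}

\begin{proof}
Draw independent uniform bundles $X_1,\ldots,X_n$. With probability $\frac12$ keep this profile. Otherwise, choose a uniformly random agent $i$ and replace $X_i$ by $F_i$. The expected optimal value is at least $KM/2$.

Fix a mechanism and a BNE. Let $g_i$ be agent $i$'s expected utility conditional on owning $F_i$. Let $u_i$ be the contribution to her expected utility from the event that she owns a single bundle. The items of the agents who own single bundles form a thin set, so $\sum_iu_i\le\Gamma M$.

Agent $i$ could always behave as if she owned $F_i$; this is allowed in both models. The other agents' sets have the same distribution when the profile is kept as when $i$ owns $F_i$, and in the former case they are independent of $X_i$. So this deviation earns at least $\frac12\cdot\frac{g_i}{K}$ in place of $u_i$. Hence $g_i\le2Ku_i$, and the expected sum of utilities is
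\[
\sum_iu_i+\frac1{2n}\sum_ig_i\ \le\ \Gamma M\Big(1+\frac Kn\Big).\qedhere
\]
\end{proof}

In the other direction, a strategyproof mechanism may have bad equilibria, in which an indifferent agent reports fake items that harm the others. In \cite{FJ} these are excluded by assuming that agents are not malicious. They can also be removed by a small perturbation based on the spherical scoring rule (see \cite{GR}), as long as every agent owns something. An agent with no items is indifferent under any mechanism.

\begin{theorem}
Let $f$ be strategyproof in the full model and $\alpha$-approximate, and let $0<\delta<1$. Then there is an $\frac{\alpha}{1-\delta}$-approximate mechanism, strategyproof in the full model, with the following property. Under every prior in which each agent surely owns an item, all agents report truthfully almost surely in every BNE.
\end{theorem}

\begin{proof}
With probability $1-\delta$, run $f$. Otherwise, choose a uniformly random agent $i$, and an integer $k\ge1$ with probability $2^{-k}$. Among the vectors $x\ge0$ on $R_i$ with $\sum_ax(a)\le1$ and $\sum_ax(a)^2\le1/k$, take one that maximizes $v(x)$. Return $\{a\}$ with probability $x(a)$, and $\varnothing$ with the remaining probability. Restricting $x$ to $X_i$ preserves both constraints, so this rule is strategyproof for each $i$ and $k$, as in Lemma \ref{lem:sp}.

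Now let $X_i\ne\varnothing$, $R_i\ne X_i$ and $k\ge|X_i\cup R_i|$. Write $\nu(A)=(\sum_{a\in A}v(a)^2)^{1/2}$. For this $k$, the second constraint implies the first under both reports, so the maximizer is proportional to the values. The true report yields utility $\nu(X_i)/\sqrt k$. The report $R_i$ yields $\nu(X_i\cap R_i)^2/(\nu(R_i)\sqrt k)$, or $0$ if it is empty, which is strictly less. So in the combined mechanism, the true report is strictly better than every other report, whatever the other agents do.
\end{proof}

Thus, for priors under which every agent owns an item, the upper bounds in Table \ref{tbl} hold in \emph{all} equilibria, up to a factor arbitrarily close to $1$.

\section{Future Research}\label{sec:future}

Several questions remain. First, the two sides of (\ref{eq:main}) do not match when $B$ is unbounded but much smaller than $\sqrt{\ln d}$. Second, the items in our lower bounds for strategyproof mechanisms use many resources each. If every item uses at most $k$ resources, is there a ratio that depends only on $k$? We do not know this even for weighted matchings, where a constant ratio is possible against hiding alone \cite{CKKM}. The obstacle for our method is that it maintains one scale of value for all resources. Third, RAISE-THE-BAR is strategyproof for each fixed order of the agents, but only in expectation over its final lottery. It would be interesting to know whether a distribution over deterministic strategyproof mechanisms can achieve the same ratios.

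\end{document}
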